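# CLUSTER ROBUST ESTIMATES FOR THE PRECONDITIONED INVERSE SUBSPACE ITERATION WITHOUT A GAP CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known cluster robust estimates for the preconditioned inverse subspace iteration with block size $s$ guarantee convergence to the $s$ smallest eigenvalues from a neighborhood that shrinks with the gap $\lambda_{s+1}-\lambda_s$. We remove this dependence for a fixed symmetric preconditioner with $\|I-TA\|_A\le\gamma<1$. Under an explicit condition on the initial angles which contains no eigenvalues, the error of the $j$-th Ritz value after $\ell$ steps is bounded in terms of $(\gamma+(1-\gamma)\lambda_j/\lambda_{s+1})^{2\ell}$. The constants in the relative error bounds are independent of the spectrum, no assumption on later iterates is needed, and $\lambda_s=\lambda_{s+1}$ is allowed. The convergence factor is optimal. For fixed $s$ and $\gamma\to0$, the admissible tangent of the initial angle is optimal up to a factor of order $\sqrt{\log(1/\gamma)}$. For almost every initial subspace, the angle condition is met after finitely many steps.

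## 1. Introduction

Discretizations of self-adjoint elliptic operators lead to eigenvalue problems $Ax=\lambda Mx$ with symmetric positive definite matrices $A,M\in\mathbb R^{n\times n}$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues and $v_1,\dots,v_n$ associated $A$-orthonormal eigenvectors. The basic preconditioned method for the $s<n$ smallest eigenvalues is the preconditioned inverse subspace iteration

$$\mathcal X^{(\ell+1)}=\operatorname{span}\{X^{(\ell)}-T(AX^{(\ell)}-MX^{(\ell)}\widehat\Theta^{(\ell)})\}.\tag{1.1}$$

The diagonal matrix $\widehat\Theta^{(\ell)}$ contains the Ritz values $\vartheta_1^{(\ell)}\le\dots\le\vartheta_s^{(\ell)}$ of $(A,M)$ in the $s$-dimensional subspace $\mathcal X^{(\ell)}$, and $X^{(\ell)}$ contains the Ritz vectors. Throughout this paper the preconditioner $T$ is the same in all steps and satisfies

$$T=T^T,\qquad \|I-TA\|_A\le\gamma<1.\tag{1.2}$$

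The sharp one-step estimates based on Neymeyr's analysis [10] contain ratios of neighboring eigenvalues and deteriorate within clusters. A cluster robust estimate should instead contain the factor

$$\sigma_j=\gamma+(1-\gamma)\frac{\lambda_j}{\lambda_{s+1}}.$$

For $T=A^{-1}$ such estimates are classical [12, 6]. Bramble, Pasciak and Knyazev [4] obtain $\sigma_j$ for inexact preconditioning, with a tolerance for the initial angles that depends on the distances between all of $\lambda_1,\dots,\lambda_{s+1}$. Ovtchinnikov [11] bounds sums of Ritz value errors if $\vartheta_s^{(0)}<\lambda_{s+1}$. The main theorem of Zhou and Neymeyr [13, Theorem 3.5] concerns individual Ritz values. For $\lambda_i\le\vartheta_s^{(0)}<\lambda_{i+1}$ with $i\ge s$, it gives

$$\frac{\vartheta_j^{(\ell)}-\lambda_{i-s+j}}{\lambda_{i+1}-\vartheta_j^{(\ell)}}\le\Big(\widetilde\gamma+(1-\widetilde\gamma)\frac{\lambda_{i-s+j}}{\lambda_{i+1}}\Big)^{2\ell}\,\frac{\vartheta_s^{(0)}-\lambda_{i-s+j}}{\lambda_{i+1}-\vartheta_s^{(0)}}.\tag{1.3}$$

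Their later paper [14] treats step sizes optimized by the Rayleigh–Ritz method.

The estimate (1.3) has two limitations. First, $\widetilde\gamma<1$ is an assumption on auxiliary vectors in every step, and it is not derived from (1.2).

Second, (1.3) describes the convergence to $\lambda_1,\dots,\lambda_s$ only if $i=s$, that is, if $\vartheta_s^{(0)}<\lambda_{s+1}$. This requirement is itself sensitive to clusters. If $\mathcal X^{(0)}$ contains $v_s+\tau v_n$ and $\lambda_n\ge2\lambda_{s+1}$, it forces
$$\tau^2<2(\lambda_{s+1}-\lambda_s)/\lambda_s .$$
It is therefore very restrictive if the block ends inside a cluster, and it cannot hold if $\lambda_s=\lambda_{s+1}$.

Initial conditions without a gap are known in two related settings. Alimisis and Vandereycken [3] analyze a block steepest descent method without preconditioning, including algebraic convergence for a zero gap. Alimisis, Kressner, Shao and Vandereycken [2] treat a variant of (1.1) with $s=1$ and modified step sizes by measuring angles in the $T^{-1}$-inner product. We adopt this inner product from [2]. To our knowledge, no result of this kind is available for the preconditioned block iteration.

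### 1.1. New cluster robust estimates

Assume that the largest $A$-angle between $\mathcal X^{(0)}$ and $\operatorname{span}\{v_1,\dots,v_s\}$ is less than $\pi/2$, and let $\tau$ be its tangent. For each $k\le s$ there is a unique $x_k\in\mathcal X^{(0)}$ with $x_k-v_k\in\operatorname{span}\{v_{s+1},\dots,v_n\}$. These are the auxiliary vectors of Rutishauser [12]. We set

$$t_k=\|x_k-v_k\|_A,\qquad t^2=\sum_{k=1}^st_k^2,\qquad\omega=\sum_{k=1}^s\log(1+t_k^2).\tag{1.4}$$

Our condition on the initial subspace is

$$\gamma\Big(\sum_{k=1}^st_k+t\sqrt\omega\Big)\le\frac{(1-\gamma)^2}{100}.\tag{1.5}$$

It contains neither eigenvalues nor $n$, and it imposes no restriction for $\gamma=0$. Since $t_k\le\tau$, its left-hand side is at most $\gamma s\tau\big(1+\sqrt{\log(1+\tau^2)}\big)$.

Under (1.2) and (1.5), Theorem 3.4 shows that

$$\frac{\vartheta_j^{(\ell)}-\lambda_j}{\vartheta_j^{(\ell)}}\le c(\gamma,t)\sum_{k=1}^j\sigma_k^{2\ell}t_k^2\le c(\gamma,t)\,t^2\sigma_j^{2\ell}$$

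for all $j\le s$ and $\ell\ge0$, with an explicit constant $c(\gamma,t)$. Thus $\widetilde\gamma$ is replaced by $\gamma$, and the limit is $\lambda_j$ no matter how many eigenvalues lie below $\vartheta_s^{(0)}$. The theorem also gives a bound with constant one and a slightly larger factor, and a bound of order $1/\ell$ which remains effective if $\lambda_j=\lambda_{s+1}$.

Neither of the conditions (1.5) and $\vartheta_s^{(0)}<\lambda_{s+1}$ implies the other. However, Theorem 3.5 shows that (1.5) is reached after finitely many steps whenever $\vartheta_s^{(0)}<\lambda_{s+1}$, and also from almost every initial subspace. We do not bound the number of these steps. Our proofs use the symmetry of $T$, which (1.3) does not need, and we make no claim for accelerated methods such as LOBPCG.

### 1.2. Notation

We use a reciprocal representation as in [13]. Let $V=[v_1,\dots,v_n]$ and $x=Vy$. Then $A$-angles become Euclidean angles, and $v_k$ becomes the $k$-th unit vector $z_k$. For $k\le s$ put $\kappa_k=\lambda_k/\lambda_{s+1}$ and $\delta_k=1-\kappa_k$, and define

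$$H=\operatorname{diag}\Big(\frac{\lambda_{s+1}}{\lambda_i}\Big)_{i\le n}=\begin{bmatrix}K^{-1}&0\\0&H_2\end{bmatrix},\qquad N=V^{-1}TV^{-T},\qquad E=I-N.$$

Here $K=\operatorname{diag}(\kappa_1,\dots,\kappa_s)$, $0<H_2\le I$, $E=E^T$ and $\|E\|\le\gamma$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or spectral norm, the Frobenius norm and the nuclear norm.

Let $\mathcal Y=V^{-1}\mathcal X$ be an iterate, $P$ its orthogonal projector, $Y$ an orthonormal basis and $\Theta=Y^THY$. A prime marks the next iterate. Since $PHY=Y\Theta$, the step (1.1) reads

$$\mathcal Y'=\operatorname{span}\{Y+N(HY\Theta^{-1}-Y)\}=\big(I-E(I-P)\big)H\,\mathcal Y.\tag{1.6}$$

The last matrix is invertible, so the dimension is preserved. We also use the diagonal matrices

$$\Delta_1=I-K,\qquad\Delta_2=I-H_2,\qquad D_k=I-\kappa_kH_2=\delta_kI+\kappa_k\Delta_2 .$$

They satisfy $\delta_kI\le D_k\le I$ and $\Delta_2\le D_k\le\Delta_2+\delta_kI$, and

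$$D_i\le D_k,\qquad\delta_iD_k\le\delta_kD_i\qquad(k\le i\le s).\tag{1.7}$$

We write $\|f\|_{D_k}^2=f^TD_kf$. If $B$ has $n-s$ rows, $\widehat B$ denotes $B$ with $s$ zero rows added on top.

### 1.3. Aim and overview

Section 2 shows that bounded angles and a summable energy imply cluster robust estimates. The main task is to obtain these two properties without a gap, when the last auxiliary vectors may converge arbitrarily slowly or not to $v_k$ at all. This is done in section 3. Section 4 discusses sharpness by explicit examples.

## 2. Cluster robustness for bounded angles

### 2.1. Auxiliary vectors

We call $\mathcal Y$ the *graph* of $F=[f_1,\dots,f_s]$ if it is spanned by the vectors $z_k+\widehat f_k$. We call $\epsilon_k=\|f_k\|_{D_k}^2$ the *energy* of the $k$-th column. Initially $\|f_k^{(0)}\|=t_k$ and $\epsilon_k^{(0)}\le t_k^2$.

The following instance of the Cauchy–Schwarz inequality holds for $d,\gamma\in[0,1]$ and real $\alpha,\beta$:

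$$\big((1-d)\alpha+\gamma\sqrt d\,\beta\big)^2\le(1-d+\gamma d)\big((1-d)\alpha^2+\gamma\beta^2\big).\tag{2.1}$$

**Lemma 2.1.** *Let $\mathcal Y$ be the graph of $F$. Put $Y=\begin{bmatrix}I\\F\end{bmatrix}$ and $D=F-H_2FK=[D_1f_1,\dots,D_sf_s]$. Then $\mathcal Y'$ is spanned by the columns of*

$$Y-\widehat D+E(I-P)\widehat D=Y-N\widehat D-EP\widehat D.\tag{2.2}$$

*If $\mathcal Y'$ is the graph of $F'$, then*

$$F'=F-D+[-F',\,I]\,E(I-P)\widehat D.\tag{2.3}$$

*If moreover $\gamma\sqrt{1+\|F'\|^2}\le\widehat\gamma\le1$, then $\epsilon_k'\le\widehat\sigma_k^2\,\epsilon_k$ with $\widehat\sigma_k=\widehat\gamma+(1-\widehat\gamma)\kappa_k$.*

*Proof.* We have $HYK=Y-\widehat D$ and $(I-P)Y=0$, so (1.6) gives (2.2). The matrix $[-F',I]$ annihilates $\mathcal Y'$, which gives (2.3).

Hence $f_k'=(I-D_k)f_k+\widehat\gamma x$ with $\|x\|\le\|D_kf_k\|$. Let $d_i\ge\delta_k$ be the diagonal entries of $D_k$. Apply (2.1) with $\widehat\gamma$ to $\alpha=\sqrt{d_i}\,(f_k)_i$ and $\beta=x_i$. Summation yields
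$$\epsilon_k'\le\widehat\sigma_k\sum_i\big((1-d_i)d_i+\widehat\gamma d_i^2\big)(f_k)_i^2\le\widehat\sigma_k^2\,\epsilon_k.\qquad\square$$

The second bound in the next lemma is classical, see [5]. We include its short proof.

**Lemma 2.2.** *If $\mathcal Y$ is a graph, then for $j\le s$*
$$\frac{\vartheta_j-\lambda_j}{\vartheta_j}\le\sum_{k\le j}\epsilon_k\qquad\text{and}\qquad\frac{\vartheta_j-\lambda_j}{\vartheta_j}\le\sum_{k\le j}\sin^2\angle(z_k,\mathcal Y).$$

*Proof.* Let $\alpha$ be the respective right-hand side. By the Courant–Fischer principle, it suffices to find a $j$-dimensional subspace of $\mathcal Y$ on which $\kappa_jy^THy\ge(1-\alpha)\|y\|^2$.

For $y=\sum_{k\le j}c_k(z_k+\widehat f_k)$, the inequalities $\kappa_k\le\kappa_j$ and (1.7) give
$$\|y\|^2-\kappa_jy^THy\le\Big\|\sum_{k\le j}c_kf_k\Big\|_{D_j}^2\le\|y\|^2\sum_{k\le j}\epsilon_k.$$

For the second bound we may assume $\alpha<1$. For a unit vector $z\in\operatorname{span}\{z_1,\dots,z_j\}$, the vector $y=Pz$ satisfies $\|y\|^2\ge1-\alpha$. Thus $P$ is injective on this span. Since $\kappa_jH\ge zz^T$, we get $\kappa_jy^THy\ge\|y\|^4\ge(1-\alpha)\|y\|^2$. $\square$

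### 2.2. Estimates with the optimal factor

Lemma 2.1 enlarges $\gamma$ by an amount depending on $\|F'\|$, which need not tend to zero. To recover $\sigma_k$, we transport vectors orthogonal to the iterates backwards. The loss per step then depends only on the energies.

**Lemma 2.3.** *Let all $\mathcal Y^{(\ell)}$ be graphs. Put $S_k=\sum_{\ell\ge0}\epsilon_k^{(\ell)}$ and assume $S=\sum_kS_k<\infty$. Then*
$$\sin^2\angle(z_k,\mathcal Y^{(\ell)})\le\sigma_k^{2\ell}\Big(\|f_k^{(\ell)}\|^2+2(1-\gamma)e^{2S}S_k\Big).$$

*Proof.* The sine is at most $\|f_k^{(\ell)}\|$, which settles the case $\delta_k=0$. Let $\delta_k>0$. Put $d_i=\delta_k$ for $k<i\le s$ and $d_i=1-\kappa_kH_{ii}$ for $i>s$, and define
$$\nu(w)=\sum_{i>k}\frac{w_i^2}{d_i},\qquad\nu_0(w)=\sum_{i>s}\frac{w_i^2}{d_i}.$$
If $w$ is orthogonal to the graph of $F$, then $w_i=-\widehat f_i^{\,T}w$ for $i\le s$, so $w_i^2\le\|f_i\|_{D_k}^2\nu_0(w)$. By (1.7),

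$$w_i^2\le\epsilon_i\,\nu_0(w)\quad(i\le k),\qquad\frac{\delta_i}{\delta_k}w_i^2\le\epsilon_i\,\nu_0(w)\quad(k<i\le s).\tag{2.4}$$

Consider one step and let $w\perp\mathcal Y'$. Write $(I-P)Ew=\gamma q$ with $q\perp\mathcal Y$ and $\|q\|\le\|w\|$. By (1.6), $H(w-\gamma q)\perp\mathcal Y$. Hence
$$u=\kappa_kH(w-\gamma q)+\gamma q$$
is orthogonal to $\mathcal Y$, and $u_k=w_k$. For $i>s$ we have $u_i=(1-d_i)w_i+\gamma d_iq_i$. For $k<i\le s$ we have
$$\kappa_i|u_i|=|\kappa_kw_i+\gamma(\kappa_i-\kappa_k)q_i|\le(1-d_i)|w_i|+\gamma d_i|q_i|.$$
Apply (2.1) with $\alpha=|w_i|/\sqrt{d_i}$ and $\beta=|q_i|$. Using $\gamma\le\sigma_k$ and (2.4) for $\mathcal Y'$, we obtain

$$\begin{aligned}\nu_1:=\nu_0(u)+\sum_{k<i\le s}\frac{\kappa_i^2u_i^2}{\delta_k}&\le\sigma_k\Big(\sum_{i>k}\frac{1-d_i}{d_i}w_i^2+\gamma\|w\|^2\Big)\\&\le\sigma_k^2\nu(w)+\sigma_k\gamma\sum_{i\le k}w_i^2\le\sigma_k^2\Big(1+\sum_{i\le k}\epsilon_i'\Big)\nu(w).\end{aligned}$$

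Since $1-\kappa_i^2\le2\delta_i$, (2.4) for $\mathcal Y$ gives $\nu(u)\le\big(1+2\sum_{k<i\le s}\epsilon_i\big)\nu_1$.

Now let $\chi=\sin^2\angle(z_k,\mathcal Y^{(\ell)})$, and choose a unit vector $w\perp\mathcal Y^{(\ell)}$ with $w_k^2=\chi$. Then $\nu(w)\le1/\delta_k$. For each $m\le\ell$, repeating the construction yields $u\perp\mathcal Y^{(m)}$ with $u_k=w_k$ and $\nu(u)\le e^{2S}\sigma_k^{2(\ell-m)}/\delta_k$. By (2.4),
$$\delta_k\sigma_k^{2m}\chi\le e^{2S}\sigma_k^{2\ell}\epsilon_k^{(m)}.$$
Sum over $m<\ell$ and use $1-\sigma_k^2\le2(1-\gamma)\delta_k$. This gives
$$(1-\sigma_k^{2\ell})\chi\le2(1-\gamma)e^{2S}S_k\,\sigma_k^{2\ell}.$$
Adding $\sigma_k^{2\ell}\chi\le\sigma_k^{2\ell}\|f_k^{(\ell)}\|^2$ completes the proof. $\square$

## 3. Cluster robustness without a gap condition

In subsections 3.1–3.3 we assume (1.5). With $a=1-\gamma$, $b_k=t_k/\sqrt a$ and $b=t/\sqrt a$, it implies

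$$\gamma b\le\gamma\sum_kb_k\le a^{3/2}/100.\tag{3.1}$$

### 3.1. Preconditioning

Partition $N$ and $E$ like $H$, and define
$$J=N_{12}N_{22}^{-1},\qquad|g|^2=g^TN_{22}^{-1}g\quad(g\in\mathbb R^{n-s}).$$
The vectors $\begin{bmatrix}Jg\\g\end{bmatrix}$ form the $N^{-1}$-orthogonal complement of $\operatorname{span}\{z_1,\dots,z_s\}$, and $|g|$ is their $N^{-1}$-norm. We have

$$\sqrt a\,|g|\le\|g\|\le\sqrt2\,|g|,\qquad|N_{22}g|\le\sqrt2\,\|g\|,\qquad\|Jg\|\le\sqrt2\,\gamma|g|.\tag{3.2}$$

For the last inequality, let $g=N_{22}x$ with $\|x\|=1$, and put $\alpha=x^TE_{22}x$. Then
$$\|Jg\|^2=\|E_{12}x\|^2\le\gamma^2-\alpha^2\le2\gamma^2(1-\alpha)=2\gamma^2|g|^2.$$

We say that $G=[g_1,\dots,g_s]$ *represents* $\mathcal Y$ if
$$\mathcal Y=\operatorname{span}\begin{bmatrix}C\\G\end{bmatrix},\qquad C=I+JG.$$
We call $G$ *admissible* if $|g_k|\le2b_k$ for all $k$. In that case (3.1) and (3.2) give $\|JG\|\le0.03$ and $|GJx|\le0.03|x|$. Hence $\mathcal Y$ is the graph of
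$$F=GC^{-1}=(I+GJ)^{-1}G=G-FJG,$$
with $C=(I-JF)^{-1}$ and

$$\|f_k\|\le\tfrac32|g_k|,\qquad\|F\|_F\le3b.\tag{3.3}$$

The initial subspace has an admissible representation. Indeed, $|f_k^{(0)}|\le b_k$ implies $|F^{(0)}Jx|\le0.015|x|$. So $G^{(0)}=(I-F^{(0)}J)^{-1}F^{(0)}$ represents $\mathcal Y^{(0)}$, and

$$|g_k^{(0)}|\le1.02\,b_k.\tag{3.4}$$

The linear part of the iteration in column $k$ is $I-N_{22}D_k$. We define its relative gain $r_k$ by
$$|(I-N_{22}D_k)g_k|^2=(1-r_k)|g_k|^2,$$
with $r_k=1$ if $g_k=0$. The matrix $N_{22}D_k$ is self-adjoint with respect to $|\cdot|$, and its eigenvalues $x$ lie in $[a\delta_k,1+\gamma]$. They satisfy $(1-x)^2\le1-ax$. Consequently

$$a\delta_k\le r_k\le1,\qquad a\|g_k\|_{D_k}^2\le r_k|g_k|^2.\tag{3.5}$$

The coupling between the columns is measured by
$$\zeta=\sum_k\delta_k\|f_k\|\qquad\text{and}\qquad\xi=\|Q\Delta_2^{1/2}\|,\quad\text{where } Q=(I+F^TF)^{-1/2}F^T.$$
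Note that
$$\|F\Delta_1\|_*\le\zeta,\qquad\|P\widehat x\|=\|Qx\|,\qquad\|Q\|\le\min\{1,3b\},\qquad\xi\le\min\{1,\|\Delta_2^{1/2}F\|\}.$$
Finally, put $\beta=\gamma(1+5b)/\sqrt a$. By (3.1),

$$\beta\|Q\|\le8\gamma b/\sqrt a\le0.08\,a.\tag{3.6}$$

### 3.2. Intermediate one-step estimates

Let an admissible $G$ represent $\mathcal Y$. With $D$ from Lemma 2.1, define

$$\begin{bmatrix}U_1\\U_2\end{bmatrix}=EP\widehat DC,\qquad W=U_1-JU_2,\qquad\widetilde G=G-N_{22}DC-U_2.\tag{3.7}$$

Let $e_k$ be the $k$-th unit vector in $\mathbb R^s$, and put $\pi_k=\|QDCe_k\|$.

**Lemma 3.1.** *With these settings the following hold.*

(a) *$\|W\|\le0.07$, and $G'=\widetilde G(I-W)^{-1}$ represents $\mathcal Y'$.*

(b) *The columns of $\widetilde G$ satisfy*
$$|\widetilde g_k|\le\Big(1-\frac{r_k}4+\eta\Big)|g_k|,\qquad\eta=2.2\,\gamma\zeta+2.5\,\frac{\beta^2\xi^2}a.\tag{3.8}$$

(c) *If $\widetilde G$ is admissible, the bound (3.8) also holds for $|g_k'|$.*

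*Proof.* (a) By (3.2) and $\sqrt a+\sqrt2\gamma\le2$,

$$|U_2e_k|\le\gamma\pi_k/\sqrt a,\qquad\|We_k\|\le2\gamma\pi_k/\sqrt a.\tag{3.9}$$

Since $\|DC\|_F\le1.03\|F\|_F\le3.09\,b$, we get $\|W\|\le0.07$. Multiply (2.2) by $C$ from the right and use $N_{12}=JN_{22}$. The lower block is $\widetilde G$, and the upper block is $I-W+J\widetilde G$. Multiplication by $(I-W)^{-1}$ proves (a).

(b) We have $KCe_k=\kappa_kCe_k+(K-\kappa_kI)Jg_k$. Therefore
$$DCe_k=D_kg_k+p_k,\qquad p_k=H_2F(\Delta_1-\delta_kI)Jg_k.$$
By (3.1)–(3.3) and (3.5),

$$\|p_k\|\le\sqrt2\,\gamma(\zeta+3b\delta_k)|g_k|\le\sqrt2\,(\gamma\zeta+0.03\,r_k)|g_k|.\tag{3.10}$$

From $D_k\le\Delta_2+\delta_kI$ we get $\|QD_k^{1/2}\|\le\xi+\sqrt{\delta_k}\,\|Q\|$. With (3.5), this gives

$$\pi_k\le\Big(\xi\sqrt{r_k/a}+\|Q\|\,r_k/a\Big)|g_k|+\|Q\|\,\|p_k\|.\tag{3.11}$$

Now $\widetilde g_k=(I-N_{22}D_k)g_k-N_{22}p_k-U_2e_k$. Combining (3.6) with (3.9)–(3.11), we find

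$$\begin{aligned}|\widetilde g_k|+\tfrac52b\|We_k\|&\le(1-\tfrac12r_k)|g_k|+\sqrt2\,\|p_k\|+\beta\pi_k\\&\le\Big(1-\tfrac12r_k+2.2(\gamma\zeta+0.03\,r_k)+0.08\,r_k+\beta\xi\sqrt{r_k/a}\Big)|g_k|\\&\le(1-\tfrac14r_k+\eta)|g_k|.\end{aligned}\tag{3.12}$$

The last step uses $\beta\xi\sqrt{r_k/a}\le0.1\,r_k+2.5\,\beta^2\xi^2/a$.

(c) If $\widetilde G$ is admissible, then $(\sum_k|g_k'|^2)^{1/2}\le2b/0.93\le\frac52b$. Since $g_k'=\widetilde g_k+G'We_k$, the claim follows from (3.12). $\square$

For large initial angles we need a second estimate, which controls the sum of the $\xi^2$ by a logarithm. Put
$$\varphi(G)=\log\det(I+G^TN_{22}^{-1}G)\ge0 .$$

**Lemma 3.2.** *With the settings of Lemma 3.1, let $\gamma\le0.01$. Then*
$$\varphi(G')\le\varphi(G)-0.9\,\xi^2+8\gamma\Big(\zeta+\sum_k\pi_k\Big).$$

*Proof.* The function $\phi(B)=\log\det(I+B^TB)=\phi(B^T)$ satisfies

$$\phi(B+B_1)\le\phi(B)+\|B_1\|_*,\qquad\phi(B_2B)\le\phi(B)+\operatorname{tr}\big(\Pi(B_2^TB_2-I)\big),\tag{3.13}$$

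where $\Pi=B(I+B^TB)^{-1}B^T$ and $0\le\Pi\le I$. The first inequality holds because the gradient $2B(I+B^TB)^{-1}$ has spectral norm at most one. The second follows from the concavity of $\log\det$. Applied to transposes, it shows that a right factor $K$ does not increase $\phi$. It also shows that a right factor $I+Z$ with $\|Z\|\le1$ increases $\phi$ by at most $3\|Z\|_*$.

Since $DC=G-H_2FKC$ and $G-FKC=F\Delta_1C$, definition (3.7) can be written as

$$\widetilde G=(I-N_{22}\Delta_2)FKC+E_{22}F\Delta_1C-U_2.\tag{3.14}$$

Put $L=(I-FKJ)^{-1}F\Delta_1J$ and $Z=JF\Delta_1C$. The inverse exists, because $\|J\|\le\gamma/a$ gives $\|FKJ\|\le0.03$. We have
$$I-L=(I-FKJ)^{-1}(I-FJ),\qquad(I-FJ)G=F,\qquad I+Z=(I-JFK)C.$$
These identities give the factorization

$$FKC=(I-L)\,G\,K\,(I+Z).\tag{3.15}$$

As $a\ge0.99$, each of the matrices
$$Z,\qquad\bar L=N_{22}^{-1/2}LN_{22}^{1/2},\qquad N_{22}^{-1/2}E_{22}F\Delta_1C$$
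has nuclear norm at most $1.1\gamma\zeta$. Moreover, $\gamma\zeta\le0.03$ by (3.1) and (3.3).

Let $\bar\Delta=N_{22}^{1/2}\Delta_2N_{22}^{1/2}$, so that $(I-\bar\Delta)^2\le I-a\bar\Delta$. Apply (3.13) with $B=N_{22}^{-1/2}G$ and $B_2=(I-\bar\Delta)(I-\bar L)$. The matrix $B_2^TB_2-(I-\bar\Delta)^2$ has nuclear norm at most $3\|\bar L\|_*$. With $\Gamma=I+G^TN_{22}^{-1}G$, we obtain
$$\varphi\big((I-N_{22}\Delta_2)(I-L)G\big)\le\varphi(G)-a\operatorname{tr}(\Gamma^{-1}G^T\Delta_2G)+3.3\,\gamma\zeta.$$
Furthermore,
$$\Gamma\le1.07\,(C^TC+G^TG),\qquad\xi^2=\max_{c\ne0}\frac{c^TG^T\Delta_2Gc}{c^T(C^TC+G^TG)c}.$$
Hence $a\operatorname{tr}(\Gamma^{-1}G^T\Delta_2G)\ge0.9\,\xi^2$.

The right factor $K(I+Z)$ in (3.15) adds at most $3.3\gamma\zeta$, and the middle term of (3.14) adds at most $1.1\gamma\zeta$. By (3.9), the term $U_2$ and the final right factor $(I-W)^{-1}=I+(I-W)^{-1}W$ together add at most
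$$\Big(1+\frac{6}{0.93}\Big)\frac\gamma{\sqrt a}\sum_k\pi_k\le8\gamma\sum_k\pi_k.\qquad\square$$

### 3.3. Multistep estimates

The gains $r_k$ have no positive lower bound. We therefore bound the total perturbation $\sum\eta$ by the total gain.

**Theorem 3.3.** *Under (1.2) and (1.5), every $\mathcal Y^{(\ell)}$ is a graph, and for all $k\le s$*

$$\sup_{\ell\ge0}\|f_k^{(\ell)}\|\le\frac{3t_k}{\sqrt{1-\gamma}},\qquad\sum_{\ell\ge0}\epsilon_k^{(\ell)}\le\frac{20\,t_k^2}{(1-\gamma)^2}.\tag{3.16}$$

*Proof.* Starting from $G^{(0)}$, we construct $G^{(m+1)}$ from $G^{(m)}$ by Lemma 3.1(a). Put
$$\Psi_k^{(m)}=|g_k^{(m)}|+\frac14\sum_{i<m}r_k^{(i)}|g_k^{(i)}|.$$
We prove by induction on $\ell$ that

$$\Psi_k^{(m)}\le2b_k\quad(m\le\ell),\qquad\Psi_k^{(m+1)}\le(1+\eta^{(m)})\Psi_k^{(m)}\quad(m<\ell).\tag{3.17}$$

For $\ell=0$ this follows from (3.4). Assume (3.17) for some $\ell$. Then $G^{(0)},\dots,G^{(\ell)}$ are admissible. We omit the superscript $(m)$ inside sums over $m$. Since $r_k^{(\ell)}\le1$,

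$$\sum_{m\le\ell}r_k|g_k|\le8b_k,\qquad\sum_{m\le\ell}r_k|g_k|^2\le16b_k^2.\tag{3.18}$$

By (3.3), (3.5) and $F=GC^{-1}$,
$$\zeta\le\frac{3}{2a}\sum_kr_k|g_k|,\qquad\|\Delta_2^{1/2}F\|^2\le\frac1{0.97^2a}\sum_kr_k|g_k|^2.$$
Therefore

$$\gamma\sum_{m\le\ell}\zeta\le0.12,\qquad\sum_{m\le\ell}\|\Delta_2^{1/2}F\|^2\le\frac{18b^2}a.\tag{3.19}$$

We claim that

$$\beta^2\sum_{m\le\ell}\xi^2\le0.1\,a.\tag{3.20}$$

If $b\le1$, then $\beta b\le6\gamma b/\sqrt a\le0.06\,a$, and (3.20) follows from (3.19).

If $b>1$, then $\gamma\le0.01$ by (3.1), so Lemma 3.2 applies. Put $\Xi=\sum_{m<\ell}\xi^2$. From (3.10), (3.11), (3.18), (3.19) and the Cauchy–Schwarz inequality,
$$\sum_{m<\ell}\pi_k\le\Big(4\sqrt{\Xi/a}+8/a+0.48\sqrt2\Big)b_k\le(5\sqrt\Xi+9)\,b_k.$$
Hadamard's inequality and (3.4) give $\varphi(G^{(0)})\le\sum_k\log(1+1.1\,t_k^2)\le1.1\,\omega$. Summing Lemma 3.2 over $m<\ell$ yields
$$0.9\,\Xi\le1.1\,\omega+0.96+0.08\,(5\sqrt\Xi+9)\le1.1\,\omega+1.8+0.4\,\Xi.$$
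Since $\xi^{(\ell)}\le1$, we conclude that $\sum_{m\le\ell}\xi^2\le5(1+\omega)$. On the other hand, $\beta\le6\gamma t/a$, so (1.5) implies $\beta^2(1+\omega)\le0.0036\,a^2$. This proves (3.20).

By (3.19) and (3.20), $\sum_{m\le\ell}\eta\le0.52$. Hence
$$(1+\eta^{(\ell)})\Psi_k^{(\ell)}\le1.02\,e^{0.52}\,b_k\le2b_k.$$
Lemma 3.1(b) now shows that $\widetilde G^{(\ell)}$ is admissible. Lemma 3.1(c) then gives $\Psi_k^{(\ell+1)}\le(1+\eta^{(\ell)})\Psi_k^{(\ell)}\le2b_k$, which completes the induction.

The first bound in (3.16) follows from (3.3). For the second, the identity $f_k=g_k-FJg_k$ gives
$$\begin{aligned}\|f_k\|_{D_k}&\le\|g_k\|_{D_k}+\big(\|\Delta_2^{1/2}F\|+3b\sqrt{\delta_k}\big)\sqrt2\,\gamma|g_k|\\&\le1.05\sqrt{r_k/a}\;|g_k|+2\sqrt2\,\gamma b_k\|\Delta_2^{1/2}F\|.\end{aligned}$$
By (3.18), (3.19) and Minkowski's inequality, $\big(\sum_\ell\epsilon_k^{(\ell)}\big)^{1/2}\le(4.2+0.12)\,b_k/\sqrt a$. Since $4.32^2<20$, the proof is complete. $\square$

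### 3.4. Multistep estimates with respect to $Ax=\lambda Mx$

We can now state the main result.

**Theorem 3.4.** *Let $A,M$ be symmetric positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ of the pair $(A,M)$ and any associated $A$-orthonormal eigenvectors $v_1,\dots,v_n$. Consider (1.1) with block size $s<n$ and a fixed symmetric $T$ satisfying $\|I-TA\|_A\le\gamma<1$. Assume that the quantities (1.4) are defined and that*
$$\gamma\Big(\sum_{k=1}^st_k+t\sqrt\omega\Big)\le\frac{(1-\gamma)^2}{100}.$$
*Then the following hold for all $j\le s$ and $\ell\ge0$.*

(a) *With $\sigma_k=\gamma+(1-\gamma)\lambda_k/\lambda_{s+1}$ and $c(\gamma,t)=\dfrac{50}{1-\gamma}\exp\dfrac{40\,t^2}{(1-\gamma)^2}$,*
$$\sin^2\angle_A(v_j,\mathcal X^{(\ell)})\le c(\gamma,t)\,\sigma_j^{2\ell}t_j^2,\qquad\frac{\vartheta_j^{(\ell)}-\lambda_j}{\vartheta_j^{(\ell)}}\le c(\gamma,t)\sum_{k=1}^j\sigma_k^{2\ell}t_k^2.$$

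(b) *The number $\widehat\gamma=\gamma\sqrt{1+9t^2/(1-\gamma)}$ is at most $\gamma+0.03(1-\gamma)$, and*
$$\frac{\vartheta_j^{(\ell)}-\lambda_j}{\vartheta_j^{(\ell)}}\le\sum_{k=1}^j\Big(\widehat\gamma+(1-\widehat\gamma)\frac{\lambda_k}{\lambda_{s+1}}\Big)^{2\ell}t_k^2.$$

(c) *Independently of the spectrum,*
$$\frac{\vartheta_j^{(\ell)}-\lambda_j}{\vartheta_j^{(\ell)}}\le\frac{20}{(1-\gamma)^2(\ell+1)}\sum_{k=1}^jt_k^2.$$

*Proof.* (a) Insert (3.16) into Lemma 2.3, and apply the second bound of Lemma 2.2.

(b) By (3.1), $\widehat\gamma\le\gamma+3\gamma b\le\gamma+0.03\,a$. By (3.16), $\gamma\sqrt{1+\|F^{(\ell)}\|^2}\le\widehat\gamma$ for every $\ell$. Lemma 2.1 gives $\epsilon_k^{(\ell)}\le\widehat\sigma_k^{2\ell}t_k^2$, and the first bound of Lemma 2.2 applies.

(c) Lemma 2.1 also shows that $\epsilon_k^{(\ell)}$ is nonincreasing in $\ell$. Hence $(\ell+1)\epsilon_k^{(\ell)}\le20\,t_k^2/(1-\gamma)^2$ by (3.16), and Lemma 2.2 applies again. $\square$

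If $\gamma\ge0.1$, condition (1.5) implies $c(\gamma,t)\le75/(1-\gamma)$. For very accurate preconditioners, $t$ and $c(\gamma,t)$ may be large, and (b) is then the better bound in the initial phase. For $\gamma=0$, (b) is an estimate of the classical type [12, 6], valid for all initial angles below $\pi/2$.

### 3.5. General initial subspaces

The next theorem combines Theorem 3.4 with two standard techniques: convergence by the Łojasiewicz inequality, as in [1], and avoidance of unstable fixed points, as in [8]. "Almost every" refers to the Riemannian measure on the Grassmann manifold $\mathcal G$ of $s$-dimensional subspaces.

**Theorem 3.5.** *Assume (1.2). The iterates of (1.1) converge to an invariant subspace. For almost every $\mathcal X^{(0)}$, and for every $\mathcal X^{(0)}$ with $\vartheta_s^{(0)}<\lambda_{s+1}$, the limit is spanned by eigenvectors $v_1,\dots,v_s$ associated with $\lambda_1,\dots,\lambda_s$. In these cases all sufficiently late iterates satisfy (1.5) with respect to these eigenvectors, and*
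$$\vartheta_j^{(\ell)}-\lambda_j=\mathcal O(\sigma_j^{2\ell})\qquad(j\le s),$$
*with a constant depending on the problem and on $\mathcal X^{(0)}$.*

*Proof. Convergence.* Let $Y$ be an orthonormal basis of $\mathcal Y$, and put $\Theta=Y^THY$ and $R=HY\Theta^{-1}-Y$. The analytic function $\psi(\mathcal Y)=\log\det\Theta$ on $\mathcal G$ has the gradient $2R$. Let $Y'=Y+NR$ and $B=(Y+R)^TY'=\Theta^{-1}Y^THY'$. Since $H\ge HY\Theta^{-1}Y^TH$, we have $Y'^THY'\ge B^T\Theta B$. Also,
$$B+B^T=Y'^TY'+I+R^TR-R^TE^2R\ge Y'^TY'+\Sigma,\qquad\Sigma=I+(1-\gamma^2)R^TR.$$
The determinant of a matrix with positive definite symmetric part is at least the determinant of that part. With the concavity of $\log\det$, this gives $(\det B)^2\ge\det(Y'^TY')\det\Sigma$. As $\mathcal G$ is compact, there is $c_1>0$ such that
$$\psi(\mathcal Y')-\psi(\mathcal Y)\ge\log\det\Sigma\ge c_1\|R\|^2.$$

Thus $\psi_\ell=\psi(\mathcal Y^{(\ell)})$ increases to a limit $\psi_*$. If the limit is attained, the iteration becomes stationary. Otherwise, the Łojasiewicz inequality and compactness provide $\theta\in(0,1)$ and $c_2>0$ with $(\psi_*-\psi_\ell)^{1-\theta}\le c_2\|R^{(\ell)}\|$ for large $\ell$. By concavity,
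$$(\psi_*-\psi_\ell)^\theta-(\psi_*-\psi_{\ell+1})^\theta\ge\theta c_1c_2^{-1}\|R^{(\ell)}\|.$$
Hence $\sum_\ell\|R^{(\ell)}\|<\infty$. Since $\|P'-P\|=\|(I-P')Y\|\le2\|R\|$, the iterates converge. The limit has $R=0$ and is therefore invariant.

*Preimages of null sets.* The map $\Phi:\mathcal Y\mapsto\mathcal Y'$ is analytic on $\mathcal G$. Replacing $(H,E)$ in (1.6) by $(H^x,xE)$ with $0\le x\le1$ gives a homotopy to the identity. So $\Phi$ has mod 2 degree one and is surjective [9]. By Sard's theorem it has a regular point. As $\mathcal G$ is connected and $\Phi$ is analytic, the critical points form a null set. Elsewhere $\Phi$ is a local diffeomorphism, so preimages of null sets are null.

*Unwanted limits.* Let $\mathcal U$ be an invariant subspace whose eigenvalues, counted with multiplicity, are not $\lambda_1,\dots,\lambda_s$. Choose and reorder the eigenbasis so that its first $s$ vectors span $\mathcal U$. The identity (2.3) does not depend on the ordering. It shows that the derivative of $\Phi$ at $\mathcal U$ acts by $f_k\mapsto(I-N_{22}D_k)f_k$. This map is self-adjoint for the norm $(\sum_k|f_k|^2)^{1/2}$. Some $D_k$ now has a negative entry, so by Sylvester's law of inertia the derivative has an eigenvalue greater than one.

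Split the coordinate space orthogonally into the spectral subspace $\mathcal E_+$ for eigenvalues of modulus greater than one and its complement $\mathcal E_-$. Let $1+\alpha$ be the smallest modulus on $\mathcal E_+$. Choose a closed ball around $\mathcal U$ on which the nonlinear part of $\Phi$ has Lipschitz constant at most $\alpha/4$.

Suppose that the $\mathcal E_+$-component of the difference of two points in the ball is at least as long as the $\mathcal E_-$-component. Then the same holds for their images, and the $\mathcal E_+$-component grows at least by the factor $1+\alpha/2$. Consequently, the closed set of points whose orbits stay in the ball meets each translate of $\mathcal E_+$ at most once. It is null by Fubini's theorem.

The interiors of countably many such balls cover all unwanted invariant subspaces. An orbit with an unwanted limit eventually lies in one of the corresponding null sets. By the preceding step, the initial subspaces of these orbits form a null set.

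Finally, the Ritz values are nonincreasing [13, Theorem 3.5(a)], so $\vartheta_s^{(0)}<\lambda_{s+1}$ also excludes unwanted limits. In both cases the quantities (1.4), formed for $\mathcal X^{(\ell)}$ and an eigenbasis of the limit, tend to zero. Theorem 3.4 therefore applies from some step on. $\square$

## 4. Examples on sharpness

**Example I (the convergence factor).** Let $T=(1-\gamma)A^{-1}$, and let $j\le s$ with $\lambda_j<\lambda_{j+1}$. Let $\mathcal Y^{(0)}$ be spanned by $y=z_j+fz_{s+1}$ with small $f>0$ and by the $z_k$ with $k\le s$, $k\ne j$. The step (1.6) preserves this form, and with $\theta=y^THy/y^Ty$ we have
$$\frac{f'}f=\frac{(1-\gamma)+\gamma\theta}{(1-\gamma)\kappa_j^{-1}+\gamma\theta}.$$
Thus $f\to0$, $\theta\to\kappa_j^{-1}$ and $f'/f\to\sigma_j$. The error of the $j$-th Ritz value is asymptotically a positive multiple of $f^2$. Hence $\sigma_j$ in Theorem 3.4(a) cannot be decreased.

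**Example II (the initial angle).** For $0<\gamma\le\frac12$, condition (1.5) holds whenever
$$\tau\le\frac1{1200\,s\,\gamma\sqrt{\log(1/\gamma)}}.$$
Indeed, then $\tau\le1/\gamma$, and so $1+\sqrt{\log(1+\tau^2)}\le3\sqrt{\log(1/\gamma)}$.

In the other direction, convergence to the wanted eigenvalues can fail with $\tau<8/\gamma$, for every $\gamma\in(0,1)$. Let $s=1$ and
$$H=\operatorname{diag}(2,\,1,\,\gamma/5),\qquad y=(1,\,5/\gamma,\,5/\gamma)^T,\qquad Hy=(2,\,5/\gamma,\,1)^T.$$
Since $(0,1,-1)^T\perp y$, we have $\|(I-P)Hy\|\ge(5/\gamma-1)/\sqrt2\ge\sqrt5/\gamma$. As in [7], a multiple of a Householder reflection gives a symmetric $E$ with $\|E\|\le\gamma$ and $E(I-P)Hy=(2,0,1)^T$. By (1.6), the next iterate is $\operatorname{span}\{z_2\}$, and the iteration stays there. Here $\tau=5\sqrt2/\gamma$. Adding $s-1$ decoupled exact eigenvectors with $H$-eigenvalue $3$ gives the same failure for every $s$.

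For fixed $s$ and $\gamma\to0$, the tangent allowed by (1.5) is therefore optimal up to a factor of order $\sqrt{\log(1/\gamma)}$.

**Example III (the algebraic bound).** Let $n=2$, $s=1$, $T=A^{-1}$ and $0<t\le1$. For a given $\ell\ge2$, choose $\delta_1=1/\ell$. Then $f=\|f_1^{(\ell)}\|=(1-1/\ell)^\ell t\ge t/4$, and
$$\frac{\vartheta_1^{(\ell)}-\lambda_1}{\vartheta_1^{(\ell)}}=\frac{\delta_1f^2}{1+f^2}\ge\frac{t^2}{32\,\ell}.$$
So the order $1/\ell$ in Theorem 3.4(c) cannot be improved uniformly in the spectrum.

## 5. Conclusion

For a fixed symmetric preconditioner satisfying (1.2), the cluster robustness of the preconditioned inverse subspace iteration does not require a gap at the end of the block. The angle condition (1.5) replaces both the condition $\vartheta_s^{(0)}<\lambda_{s+1}$ and the stepwise assumption on $\widetilde\gamma$ in [13]. It yields the optimal individual convergence factors with constants independent of the spectrum.

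We have not determined the best dependence of the admissible angle on $s$ and $1-\gamma$, nor whether the logarithm in (1.5) is necessary. Methods that apply the Rayleigh–Ritz procedure to an enlarged subspace need a separate analysis, since better Ritz values do not by themselves give the angle bounds of Theorem 3.3.

## References

1. P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. **16** (2005), 531–547.
2. F. Alimisis, D. Kressner, N. Shao, and B. Vandereycken, *A preconditioned inverse iteration with an improved convergence guarantee*, arXiv:2412.14665.
3. F. Alimisis and B. Vandereycken, *Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent*, arXiv:2209.03480.
4. J.H. Bramble, J.E. Pasciak, and A.V. Knyazev, *A subspace preconditioning algorithm for eigenvector/eigenvalue computation*, Adv. Comput. Math. **6** (1996), 159–189.
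5. A.V. Knyazev, *Sharp a priori error estimates of the Rayleigh-Ritz method without assumptions of fixed sign or compactness*, Math. Notes **38** (1986), 998–1002.
6. A.V. Knyazev, *Convergence rate estimates for iterative methods for a mesh symmetric eigenvalue problem*, Russian J. Numer. Anal. Math. Modelling **2** (1987), 371–396.
7. A.V. Knyazev and K. Neymeyr, *Gradient flow approach to geometric convergence analysis of preconditioned eigensolvers*, SIAM J. Matrix Anal. Appl. **31** (2009), 621–628.
8. J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program. **176** (2019), 311–337.
9. J. Milnor, *Topology from the differentiable viewpoint*, University Press of Virginia, Charlottesville, 1965.
10. K. Neymeyr, *A geometric theory for preconditioned inverse iteration applied to a subspace*, Math. Comp. **71** (2002), 197–216.
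11. E. Ovtchinnikov, *Cluster robustness of preconditioned gradient subspace iteration eigensolvers*, Linear Algebra Appl. **415** (2006), 140–166.
12. H. Rutishauser, *Computational aspects of F.L. Bauer's simultaneous iteration method*, Numer. Math. **13** (1969), 4–13.
13. M. Zhou and K. Neymeyr, *Cluster robust estimates for block gradient-type eigensolvers*, Math. Comp. **88** (2019), 2737–2765.
14. M. Zhou and K. Neymeyr, *Convergence rates of individual Ritz values in block preconditioned gradient-type eigensolvers*, Electron. Trans. Numer. Anal. **58** (2023), 597–620.
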